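\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Folding: The Exact Loss of Sublinear-State Polynomial Mixers\\ at Every Depth on Full-Support Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal Polynomial Mixer (PoM) replaces attention by running sums. We determine the best next-token loss that a stack of such mixers can reach when its state is sublinear in the text length $n$. Fix a finite hidden Markov source in which every state can emit every token, and a total local-attention window $W\ge0$. With $L$ mixers and a state budget between $\omega(\log n)$ and $o(n)$ bits, the optimal log-loss converges to an explicit conditional entropy $H_L$. It is computed by folding the state graph of the source and taking the orbits of the $L$-th derived subgroup of the resulting permutation group. If the depth may grow and the budget is between $\omega(\log^2 n)$ and $o(n)$, the limit is the entropy $H_\infty$ given by the folded graph itself. This value can be strictly below every $H_L$, and a loss inside that gap takes depth $\Theta(\log n)$ with polylogarithmic state. Feed-forward sizes are unrestricted. At fixed depth and degree, the lower bounds also hold in exact real arithmetic for polynomially bounded networks. A depth-independent lower bound holds for every stationary source on a finite alphabet.
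\end{abstract}

\section{Introduction}

\begin{flushright}
\emph{To think is to forget differences.}\\
Jorge Luis Borges, \emph{Funes the Memorious}
\end{flushright}

Attention~\cite{vaswani} lets each token consult every earlier token, at quadratic cost. The Polynomial Mixer of Picard et al.~\cite{pom} adds polynomial features of the tokens into a shared state, which each token then reads through a gate. Its authors ask whether such a linear-time mechanism can match attention. Their universality statement concerns a fixed length and places no limit on the state. Their language experiments show a gap: the validation loss is $3.29$ with attention and $3.88$ with PoM alone, and it returns to $3.31$ when PoM is interleaved with local attention.

We ask for the best loss that the causal architecture can reach when its state is much smaller than the text. For full-support hidden Markov sources we give the exact answer, for every depth and every window (Table~\ref{tab:main}).

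\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model & State budget in bits & Limit of the optimal loss\\
\midrule
$L$ mixers, window $W$ & $\omega(\log n)$ and $o(n)$ & $H_L$ (derived series of the fold)\\
Any number of mixers, window $W$ & $\omega(\log^2 n)$ and $o(n)$ & $H_\infty$ (the fold)\\
Attention, window tending to infinity & not restricted & $h$ (entropy rate)\\
\bottomrule
\end{tabular}
\caption{\textbf{Optimal next-token loss} on a full-support hidden Markov source. One has $H_1\ge H_2\ge\dots\ge H_\infty\ge h$, and each inequality can be strict.}
\label{tab:main}
\end{table}

Two facts drive the lower bounds. First, given the window, each update of a stack of running sums is invertible. A small state therefore cannot afford to distinguish two hidden states that merge under a common token. Identifying such states \emph{folds} the source into a permutation automaton. Second, the updates of $L$ mixers generate a group of derived length at most $L$, which forces further identifications. We show that these are the only two obstructions. The second one fades exponentially with depth, although no fixed depth removes it for a non-solvable group.

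Our contributions are the following.
\begin{itemize}
\item For full-support hidden Markov sources, we prove that $H_L$ is the optimal loss at depth $L$. A state of $O_\epsilon(\log n)$ bits comes within $\epsilon$ of it, and beating it by a constant takes $\Omega(n)$ bits.
\item For the same sources, we prove that $H_\infty$ is the optimal loss when depth is free. For a target loss strictly between $H_\infty$ and $\min_L H_L$, the state needed at large depth $L$ is at least of order $ne^{-CL}-1$ and at most of order $L^2(1+ne^{-cL})$.
\item For every stationary finite-alphabet source, we bound the loss of sublinear-state networks of any depth from below, using the events common to the past and the future.
\end{itemize}

\section{Related Work}

\paragraph{Limits of Recurrent States.}
Linear attention~\cite{linear} also keeps running sums, and it is often combined with sliding windows~\cite{based}. Lower bounds for copying, recall and indexing~\cite{jelassi,based,indexing} use tasks for which any recurrent model needs a large state. Our sources have finitely many hidden states, and a window of constant length already predicts them almost optimally~\cite{sharan}. The obstruction here comes from the form of the update.

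\paragraph{Depth and Solvable Groups.}
Solvability governs state tracking by shallow parallel models~\cite{liu,illusion}. The closest results are two recent ones. Shakerinava et al.~\cite{shak} show that $L$ diagonal state-space layers at finite precision track a group on all inputs exactly when its derived length is at most $L$; see also~\cite{orbit} for triangular layers. Heo et al.~\cite{heo} relate depth to the derived length of a Lie algebra. They obtain errors that decay with depth on short intervals, and an exact logarithmic-depth simulation whose state bound is exponential in the length.

Those models allow decay, which PoM does not have. Our lower bounds instead allow a state of any sublinear size, arbitrary dependence on position, and errors. They also identify the optimal average loss, including for sources that are not group automata. Our logarithmic-depth construction uses $O(\log^2n)$ bits and succeeds with high probability.

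\paragraph{Reversibility and Common Information.}
The cost of erasure goes back to Landauer~\cite{landauer}, and its link with prediction is studied in~\cite{still}. Lemma~\ref{lem:budget} is a form of the entropy-growth argument for reversible and quantum automata~\cite{antv}. We also use Stallings folding~\cite{stallings}, the coset decomposition of Krasner and Kaloujnine~\cite{kk}, successive changes of frame in the spirit of Fer~\cite{fer} and Wei--Norman~\cite{wn}, and the common information of G\'acs and K\"orner~\cite{gk}.

\section{Method}

We define the networks in Section~\ref{sec:net} and the folded source in Section~\ref{sec:fold}. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:cost} derives their consequences for the state size. Logarithms are natural.

\subsection{Polymorphers as Pooled Networks}\label{sec:net}

The text is a stationary process $(X_t)_{t\in\mathbb Z}$ on a finite alphabet $A$. A network reads $X_1,\dots,X_n$, with token embeddings and additive positional encodings. Its weights may depend on $n$.

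\paragraph{Polymorphers.}
On input vectors $x_t$, a causal mixer~\cite{pom} of degree $k$ with activation $\psi$ computes
\[
S_t=S_{t-1}+\sum_{p=1}^k\alpha_p\odot\psi(W_hx_t)^p,\qquad
\mathrm{PoM}(x)_t=W_o\big[\mathrm{sigmoid}(W_sx_t)\odot S_t\big],\qquad S_0=0 .
\]
A block consists of a residual mixer followed by a residual two-layer feed-forward network. A hybrid also contains blocks in which the mixer is replaced by attention to the current position and a fixed number of preceding ones. We call any such stack, followed by a linear softmax readout, a \emph{Polymorpher}. Its \emph{depth} $L$ is the number of mixers. Its \emph{window} $W$ is the sum of the lookbacks of its attention blocks, so pure PoM has $W=0$.

\paragraph{Pooled Networks.}
The lower bounds hold for a larger class. Write $Y_t=(X_{t-W},\dots,X_t)$.

\begin{definition}
A \emph{pooled network} of depth $L$ and window $W$ has a state $S_t=(S^1_t,\dots,S_t^L)\in\R^D$, divided into $L$ layers, with
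\begin{equation}\label{eq:pooled}
S^\ell_t=S^\ell_{t-1}+\varphi^\ell_t\big(Y_t,S^1_t,\dots,S^{\ell-1}_t\big).
\end{equation}
It predicts $X_{t+1}$ by a distribution $\hat p_t(\cdot\mid Y_t,S_t)$. All these maps are Borel and ignore tokens at positions $\le0$. The initial state is independent of the source and may be random. The \emph{loss} and the \emph{memory} are
\[
\loss=\frac1n\sum_{t=1}^n\E\big[-\log\hat p_t(X_{t+1}\mid Y_t,S_t)\big],\qquad B=I(S_n;X_1,\dots,X_n).
\]
\end{definition}

A network \emph{uses $b$ bits} if $S_n$ takes at most $2^b$ values. Then $B\le b\log2$.

Let $\pi_{t,y}$ be the map $S_{t-1}\mapsto S_t$ when $Y_t=y$. It is a \emph{shear}: it adds to each layer a function of the layers below. Shears are volume-preserving bijections. Conversely, every shear can be written in the form~\eqref{eq:pooled}, because the new lower layers determine the old ones.

The shears form a group of derived length at most $L$. Indeed, among the shears that fix the first $\ell-1$ layers, the increments of layer $\ell$ add under composition. So every commutator of such shears fixes the first $\ell$ layers.

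\begin{proposition}\label{prop:pooled}
A Polymorpher of depth $L$ and window $W$ is a pooled network with the same parameters, for any initial state of its mixers.
\end{proposition}

\begin{proof}
We show by induction over blocks that the residual vector at position $t$ is a function of $t$, the states at time $t$ of the mixers so far, and $X_{t-W'},\dots,X_t$. Here $W'$ is the sum of the lookbacks so far. Mixers and token-wise maps preserve this property, and the mixers satisfy~\eqref{eq:pooled}.

An attention block with lookback $w$ needs the residual vectors at positions $t-w,\dots,t$. The states at those positions are recovered from the states at time $t$ by inverting at most $w$ updates. All of this uses only $X_{t-w-W'},\dots,X_t$.
\end{proof}

The same argument covers linear attention without decay, and any token-wise normalization.

\subsection{Folding a Source}\label{sec:fold}

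A \emph{hidden Markov source} has a finite set of hidden states. From $Z_{t-1}=u$, it emits $X_t=a$ and moves to $Z_t=v$ with probability $p(a,v\mid u)$. We take it stationary, with every hidden state of positive probability. It has \emph{full support} if $\sum_vp(a,v\mid u)>0$ for all $u$ and $a$. We assume neither irreducibility nor aperiodicity.

\paragraph{Two Graphs.}
Let $\Omega$ be the de Bruijn graph. Its vertices are the words in $A^W$, and each $y\in A^{W+1}$ is an edge from its prefix to its suffix. For $W=0$, it has one vertex and one loop per token. Put
\[
V_t=(X_{t-W+1},\dots,X_t,Z_t),\qquad E_t=(V_{t-1},Y_t,V_t).
\]
The \emph{source graph} $\Gamma$ has as vertices and edges the values of $V_t$ and $E_t$ of positive probability. Dropping the hidden state projects $\Gamma$ to $\Omega$.

A \emph{walk} may cross edges in either direction. Its \emph{net length} is the number of forward steps minus the number of backward steps. Walks in $\Omega$ are taken up to cancelling a step followed by its reverse. The closed walks of net length zero at a vertex $c$ of $\Omega$ then form a group $\Pi_c$. Write $\Pi_c^{(0)}=\Pi_c$ and $\Pi_c^{(\ell+1)}=[\Pi_c^{(\ell)},\Pi_c^{(\ell)}]$.

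\begin{definition}
Let $u,v$ be vertices of $\Gamma$ over the same vertex $c$. Write $u\sim_Lv$ if they are joined by a walk in $\Gamma$ whose projection lies in $\Pi_c^{(L)}$. Write $u\sim_\infty v$ if they are joined by a walk whose projection cancels to the empty walk. These are equivalence relations. For $L\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq:HL}
H_L=H\big(X_1\mid Y_0,[V_0]_L\big),
\end{equation}
where $[v]_L$ is the $\sim_L$-class of $v$.
\end{definition}

The relation $\sim_\infty$ is Stallings folding. One repeatedly merges the endpoints of two edges that have the same label and share their origin or their target. The next lemma reduces $\sim_L$ to a computation in a finite group.

\begin{lemma}[Structure of the fold]\label{lem:fold}
Assume full support, and let $F_c$ be the set of $\sim_\infty$-classes over $c$.
\begin{enumerate}
\item For each edge $y:c\to c'$ of $\Omega$, the rule $[u]_\infty\cdot y=[v]_\infty$ for edges $(u,y,v)$ of $\Gamma$ defines a bijection $F_c\to F_{c'}$. Thus $\Pi_c$ acts on $F_c$ through a finite permutation group $G(c)$.
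\item For finite $L$, we have $u\sim_Lv$ exactly when $[u]_\infty$ and $[v]_\infty$ lie in one orbit of $G(c)^{(L)}$.
\item For finite $L\ge1$, each relation $u\sim_Lv$ is witnessed by a walk of at most $e^{CL}$ steps, where $C$ depends only on the source and $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(u,y,v)$ and $(u',y,v')$ be edges. Extending a witnessing walk by these two edges shows that $u\sim_\infty u'$ if and only if $v\sim_\infty v'$. So the rule is well defined and injective. By full support it is defined on all of $F_c$. Since $\Omega$ is strongly connected, all the sets $F_c$ have the same size. This proves (1).

A witness for $u\sim_Lv$ gives an element of $G(c)^{(L)}$ that sends $[u]_\infty$ to $[v]_\infty$. Conversely, let a walk $w\in\Pi_c^{(L)}$ send $[u]_\infty$ to $[v]_\infty$. By (1), each step of $w$ lifts to an edge of $\Gamma$ between the appropriate classes. Join these edges to each other, and to $u$ and $v$, by witnesses for $\sim_\infty$. The resulting walk projects to $w$ after cancellation, which proves (2). It has $O(|w|+1)$ steps.

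Each element of $G(c)^{(\ell+1)}$ is a product of at most $|G(c)|$ commutators of elements of $G(c)^{(\ell)}$. So $w$ can be chosen with $O((4|G(c)|)^L)$ steps, which proves (3).
\end{proof}

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Optimal loss]\label{thm:main}
Fix a full-support hidden Markov source and $W\ge0$. There are constants $C,c>0$, and for each $\epsilon>0$ a constant $C_\epsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] Every pooled network of depth $L\ge1$, window $W$ and memory $B$ satisfies
\[
\loss\ge H_L-e^{CL}\,\frac{B+1}{n}\qquad\text{and}\qquad \loss\ge H_\infty-C\,\frac{B+1}{n}.
\]
\item[(b)] For $L\ge1$ and $n\ge C_\epsilon$, some Polymorpher of depth $L$ and window $W$ uses at most $C_\epsilon\log n$ bits and has $\loss\le H_L+\epsilon$.
\item[(c)] For $L,n\ge C_\epsilon$, some Polymorpher of depth $L$ and window $W$ uses at most $C_\epsilon L^2(1+ne^{-cL})$ bits and has $\loss\le H_\infty+\epsilon$.
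\end{enumerate}
The Polymorphers in (b) and (c) have ReLU activations, integer states and any prescribed degree $k\ge1$. Their feed-forward sizes are not restricted.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower}. It shows that the conditional law of the state is almost transported along every edge of $\Gamma$, in both directions. Parts (b) and (c) are proved in Appendix~\ref{app:upper}. For (c), each layer removes from a unitary flow its diagonal part in a random basis. What remains shrinks geometrically with the depth.

The next result needs neither hidden states nor full support. Let $\mathcal C$ be the intersection of the completions of $\sigma(X_s:s\le0)$ and $\sigma(X_s:s\ge1-W)$.

\begin{theorem}[Arbitrary stationary sources]\label{thm:stat}
Fix a stationary source on a finite alphabet and $W\ge0$. Every sequence of pooled networks with window $W$, arbitrary depths and memory $o(n)$ satisfies
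\[
\liminf_{n\to\infty}\loss\ge H(X_1\mid Y_0,\mathcal C).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stat}. If $\mathcal C$ is generated by the overlap $X_{1-W},\dots,X_0$, the bound equals $H(X_1\mid Y_0)$, which the window attains without any pooled state.

\subsection{Complexity and Efficiency Analysis}\label{sec:cost}

\paragraph{How much state, and how much depth?}

\begin{corollary}\label{cor:main}
Fix a full-support hidden Markov source, a window $W$ and a budget of $b(n)=o(n)$ bits.
\begin{enumerate}
\item If $b(n)/\log n\to\infty$, the optimal loss of Polymorphers of fixed depth $L$ tends to $H_L$.
\item If $b(n)/\log^2n\to\infty$, the optimal loss over all depths tends to $H_\infty$.
\item Suppose $H_\infty<\lambda<\min_{L<\infty}H_L$. For large $n$ and $L$, the least number $b$ of bits with which depth $L$ reaches loss $\lambda$ satisfies
\[
c'ne^{-CL}-1\le b\le C'L^2(1+ne^{-cL}),
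\]
where $c',C'>0$ depend only on the source, $W$ and $\lambda$. In particular, polylogarithmic state requires depth $\Omega(\log n)$, and depth $O(\log n)$ suffices with $O(\log^2n)$ bits.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 follows from (a) and (b) of Theorem~\ref{thm:main}. Item 2 follows from (a) and from (c) with $L=\lceil c^{-1}\log n\rceil$. Item 3 follows from the first inequality in (a) and from (c). The minimum exists because the derived series of a finite group stabilizes.
\end{proof}

\paragraph{Real arithmetic.}
An exact real state can encode the whole text. A polynomially bounded network of fixed depth and degree cannot exploit this.

\begin{proposition}\label{prop:real}
Consider a Polymorpher with $J$ blocks, degree $k$, total state dimension $D$ and loss $\loss$, evaluated in exact arithmetic. Let $\beta\ge2$ bound $n$, $k$, all widths, and the absolute values of all weights and encodings. Suppose its activations are $\beta$-Lipschitz and at most $\beta$ in absolute value at $0$. Then some pooled network with the same depth and window has loss at most $\loss+1/n$ and memory at most $D(C_0k)^J\log\beta$, where $C_0$ is absolute.
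\end{proposition}

\begin{proof}
Start the mixers from $s\in[-1,1]^D$ instead of $0$, and use sup norms. Suppose $\rho\ge\beta$ bounds the inputs of a block and their Lipschitz constant in $s$, for every text. The block is a bounded composition of affine maps, Lipschitz activations, products, powers of order at most $k$, sums of at most $\beta$ terms, and softmax averages. So $\rho^{O(k)}$ gives the same bounds for its state and its outputs. By induction, all states and logits are bounded by some $\rho_*$ with $\log\rho_*\le (O(k))^J\log\beta$, and they are $\rho_*$-Lipschitz in $s$.

Draw $S_0$ uniformly from $[-\delta,\delta]^D$, with $\delta=1/(2n\rho_*)$. Each log-probability changes by at most $1/n$. Given the text, $S_n$ is a volume-preserving image of $S_0$, so its conditional differential entropy is $D\log(2\delta)$. Its unconditional differential entropy is at most $D\log(2\rho_*)$. Hence $B\le D\log(2n\rho_*^2)$.
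\end{proof}

For fixed $J$ and $k$, and $\beta=n^{O(1)}$, the lower bounds therefore apply whenever $D=o(n/\log n)$. The networks of Theorem~\ref{thm:main}(b) are of this kind: they have $O_\epsilon(1)$ state coordinates, and their widths and weights are polynomial in $n$ (Appendix~\ref{app:real}).

\section{Examples}

We evaluate formula~\eqref{eq:HL} on two families. Let $h$ be the entropy rate. No predictor has loss below $h$, so Theorem~\ref{thm:main}(c) gives $H_\infty\ge h$. One attention block with lookback $W$ attains $H(X_1\mid Y_0)$ in the limit (Appendix~\ref{app:real}), and this tends to $h$ as $W$ grows.

\subsection{Local Dependence and Topics}

\paragraph{Setting.}
Take a full-support source in which any two hidden states can reach a common state by emitting a common word. This includes Markov chains of any finite order with positive transition probabilities, and hidden Markov sources with all $p(a,v\mid u)>0$.

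\paragraph{Results.}
Follow the common word forward from one state and backward to the other. This shows that all vertices over $c$ are $\sim_\infty$-equivalent. Hence
\[
H_1=H_2=\dots=H_\infty=H(X_1\mid X_{-W},\dots,X_0).
\]
On these sources, pure PoM with sublinear state is asymptotically no better than a bigram model, at any depth. A hybrid is no better than its window.

For instance, let $X_{t+1}$ be the bit $X_{t-W-1}$, flipped with small probability $\eta>0$. The optimal loss is $\log2$, while one more token of window gives the binary entropy of $\eta$.

Now take a finite mixture of such sources, indexed by a topic that stays fixed along the text. The classes are the pairs of a topic and a vertex $c$. So $H_L=H(X_1\mid Y_0,\text{topic})$ for all $L\ge1$, and one mixer extracts everything that pooling can contribute.

\subsection{Group Sources}

\paragraph{Setting.}
Let $W=0$, and let the tokens and the hidden states be the elements of a finite group $G$. From $u$, emit $a$ with probability $\frac1{2|G|}+\frac12\mathbf 1[a=u]$, and move to $ua$.

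\paragraph{Results.}
The source graph is already folded. The walk that crosses $a$ forward and the identity token backward has net length zero and acts as $a$. So the group of Lemma~\ref{lem:fold} is $G$, and
\[
H_L=H(X_1\mid X_0,Z_0G^{(L)}),\qquad H_\infty=H(X_1\mid Z_0)=h .
\]
The last equality holds because $H(X_1\mid Z_0)\le h\le H_\infty$.

Condition on $X_0$ and on a coset containing $Z_0$. The tokens of conditional probability above $1/(2|G|)$ are then exactly the elements of that coset. So passing to a smaller subgroup strictly lowers the entropy, and $H_L>H_{L+1}$ whenever $G^{(L)}\ne G^{(L+1)}$. Solvable groups of large derived length give arbitrarily long strict hierarchies.

For $G=A_5$, every finite $L$ has $H_L=H(X_1\mid X_0)>h$. With sublinear state, no fixed depth beats the bigram model. Yet depth $O(\log n)$ comes within any fixed $\epsilon$ of the entropy rate with $O_\epsilon(\log^2n)$ bits.

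\section{Conclusion}

On full-support hidden Markov sources, a sublinear pooled state can supply exactly the information in the folded state. A fixed number $L$ of mixers supplies that state only up to the $L$-th derived subgroup. All other useful context must come from the window.

These results concern causal models and the limit of long texts. They agree with the ordering of the losses reported in~\cite{pom}, but they do not predict those numbers, since the state in those experiments is not small compared with the context. Gates that erase the state, and rounding that makes the update non-injective, fall outside the model. For general stationary sources we have proved a lower bound, and the exact value remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}

We use the Markov property in the following form. Given $V_t$, the future edges $(E_s)_{s>t}$ are independent of $S_0$ and $(E_s)_{s\le t}$, and hence of $(S_t,E_t)$.

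\begin{lemma}\label{lem:budget}
The numbers $\varepsilon_t=I(S_t;E_t\mid V_t)$ satisfy $\sum_{t=1}^n\varepsilon_t\le B$.
\end{lemma}

\begin{proof}
The edges $E_1,\dots,E_n$ determine $X_1,\dots,X_n$, and $S_n$ depends on the source only through these tokens. By the chain rule,
\[
B=I(S_n;E_1,\dots,E_n)=\sum_{t=1}^nI(S_n;E_t\mid E_{t+1},\dots,E_n).
\]
Given $E_{t+1},\dots,E_n$, the states $S_n$ and $S_t$ determine each other. So we may replace $S_n$ by $S_t$ in the $t$-th term. For $t<n$, the conditioning determines $V_t$, and by the Markov property the term equals $\varepsilon_t$. The last term is $I(S_n;E_n)\ge\varepsilon_n$, because $V_n$ is a function of $E_n$.
\end{proof}

\paragraph{Transport along one edge.}
Let $\mu_{t,v}$ be the law of $S_t$ given $V_t=v$. For an edge $e=(u,y,v)$, the law of $S_t$ given $E_t=e$ is $(\pi_{t,y})_*\mu_{t-1,u}$. Therefore
\[
\varepsilon_t=\sum_{e=(u,y,v)}\Prob(E_0=e)\,\KL\big((\pi_{t,y})_*\mu_{t-1,u}\,\big\|\,\mu_{t,v}\big).
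\]
Let $d(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This Hellinger distance is a metric, is invariant under Borel bijections, and satisfies $d^2\le\KL$. If $p_*$ is the least probability of an edge, then every edge satisfies
\begin{equation}\label{eq:edge}
d\big((\pi_{t,y})_*\mu_{t-1,u},\,\mu_{t,v}\big)
=d\big(\mu_{t-1,u},\,(\pi_{t,y}^{-1})_*\mu_{t,v}\big)\le\sqrt{\varepsilon_t/p_*}.
\end{equation}

\paragraph{Transport along a walk.}
Let $\sim$ be either $\sim_L$, where $L$ is the depth, or $\sim_\infty$. Choose a witnessing walk for each related pair, and let $m\ge1$ bound their numbers of steps. By Lemma~\ref{lem:fold}, we may take $m\le e^{O(L)}$ in the first case. In the second case $m$ is a constant.

Start a walk in $\Omega$ at time $t$. A forward step along $y$ advances time from $s-1$ to $s$ and applies $\pi_{s,y}$. A backward step along $y$ moves time from $s$ to $s-1$ and applies $\pi_{s,y}^{-1}$. For $s\notin[1,n]$, let $\pi_{s,y}$ be the identity.

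Cancelling a step followed by its reverse does not change the composite map. Walks in $\Pi_c$ return to time $t$. So the composite defines an antihomomorphism from $\Pi_c$ to the group of shears. That group has derived length at most $L$, so $\Pi_c^{(L)}$ is sent to the identity. Hence the composite along every chosen witness is the identity.

Let $u\sim v$ and $m\le t\le n-m$. Apply~\eqref{eq:edge} and the triangle inequality along the witness. This gives
\[
d(\mu_{t,u},\mu_{t,v})\le\sum_i\sqrt{\varepsilon_{t+\tau_i}/p_*},
\]
where the sum has at most $m$ terms, and the offsets $\tau_i\in(-m,m]$ do not depend on $t$. By Cauchy--Schwarz and Lemma~\ref{lem:budget},
\begin{equation}\label{eq:walk}
\sum_{t=m}^{n-m}d(\mu_{t,u},\mu_{t,v})^2\le m^2B/p_* .
\end{equation}

\paragraph{From distances to the loss.}
Let $R_t$ be the $\sim$-class of $V_t$. Fix a vertex $u$. For $v\sim u$, let $w_v=\Prob(V_t=v\mid V_t\sim u)$, and put $\bar\mu=\sum_{v\sim u}w_v\mu_{t,v}$. The density $f=d\mu_{t,u}/d\bar\mu$ is at most $1/w_u$. So
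\[
\KL(\mu_{t,u}\|\bar\mu)\le\int(f-1)^2d\bar\mu\le\frac4{w_u}\,d(\mu_{t,u},\bar\mu)^2\le\frac4{w_u}\sum_{v\sim u}w_v\,d(\mu_{t,u},\mu_{t,v})^2,
\]
where the last step uses the convexity of $d^2$. Averaging over $u$ gives
\begin{equation}\label{eq:info}
I(V_t;S_t\mid R_t)\le4\sum_u\sum_{v\sim u}\Prob(V_0=v)\,d(\mu_{t,u},\mu_{t,v})^2 .
\end{equation}

The expected loss at position $t$ is at least
\[
H(X_{t+1}\mid Y_t,S_t)\ge H(X_{t+1}\mid Y_t,R_t)-I(X_{t+1};S_t\mid Y_t,R_t).
\]
The first term on the right is $H_L$ or $H_\infty$. Since $Y_t$ is a function of $E_t$, the Markov property gives
\[
I(X_{t+1};S_t\mid Y_t,R_t)\le I(E_t,X_{t+1};S_t\mid R_t)=I(E_t;S_t\mid R_t)=I(V_t;S_t\mid R_t)+\varepsilon_t .
\]
Sum over $m\le t\le n-m$, using~\eqref{eq:walk} and~\eqref{eq:info}. At the at most $2m$ other positions, use that the loss is nonnegative. With $|\Gamma|$ the number of vertices, we obtain
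\[
\loss\ge H(X_1\mid Y_0,R_0)-\frac{(1+4|\Gamma|m^2/p_*)B+2m\log|A|}{n}.
\]
The two bounds on $m$ give the two inequalities in (a). \qed

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:upper}

\subsection{Realization by Polymorphers}\label{app:real}

\begin{lemma}\label{lem:realize}
Consider a pooled network with $S_0=0$, integer increments, $D$ state coordinates and strictly positive predictions. Suppose that, on every text, the absolute increments of each coordinate sum to at most $M$. Then a ReLU Polymorpher of the same depth and window, and of any degree, makes the same predictions. It uses at most $2|A|D\log_2(M+1)$ bits.
\end{lemma}

\begin{proof}
Split each increment into its positive and negative parts. Give the residual stream separate coordinates for the one-hot token, the position, the constant $1$, the increments, the states and the logits.

In each mixer, take $\alpha_1$ to be all ones, $\alpha_p=0$ for $p>1$, and $W_s=0$. The gate is then $1/2$. Let $W_h$ read the increments, and let $W_o$ write twice the gated state to its reserved coordinates.

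The following feed-forward network sees finitely many inputs. A two-layer ReLU network can interpolate any function on a finite set: project the set injectively to a line and interpolate piecewise linearly. So it can write the next increments, or the final logits.

It remains to supply $Y_t$ and the first increments. If $W>0$, begin with one attention block with lookback $W$, one-hot values, and score $s\log2$ for position $s$. Its output is proportional to $\sum_s2^se_{X_s}$, summed over the window. Together with $t$, this determines the visible tokens. The feed-forward network of that block writes them and the first increments.

If $W=0$, let $\phi_t(a)\in[0,M]$ be the first increment of a split coordinate on token $a$. Put the numbers $\phi_t(a)$ in the positional encoding. Use one state coordinate for each $a\in A$, with increment $\mathrm{ReLU}(\phi_t(a)-M\mathbf 1[X_t\ne a])$. These coordinates sum to the required state.

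There are at most $2|A|D$ state coordinates, each an integer in $[0,M]$.
\end{proof}

Suppose $D=O(1)$, $M=O(n)$, and the predicted probabilities are bounded below. Then each interpolation depends on boundedly many coordinates, which after a fixed rescaling are integers of size $O(n)$. A mixed-radix projection gives widths and weights polynomial in $n$.

\subsection{Reduction to Tracking a Product}

Fix a vertex $o$ of $\Omega$ that carries a loop, namely a constant word. Put $G=G(o)$ and $q=|F_o|$. Let $G_L=G^{(L)}$ for finite $L$, and $G_\infty=\{1\}$.

For each time $t$ and vertex $c$, choose a walk $\omega_{t,c}$ from $o$ to $c$ of net length $t$. This is possible because of the loop. For an edge $y:c\to c'$, the closed walk $\omega_{t-1,c}\,y\,\omega_{t,c'}^{-1}$ has net length zero. Let $z_{t,y}\in G$ be the permutation it induces.

Let $c_t$ be the projection of $V_t$, and put $r_t=[V_t]_\infty\cdot\omega_{t,c_t}^{-1}\in F_o$. Then
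\[
r_t=r_s\cdot g_{s,t},\qquad g_{s,t}=z_{s+1,Y_{s+1}}\cdots z_{t,Y_t}.
\]
Conjugation by $\omega_{t,c}$ identifies $\Pi_o$ with $\Pi_c$, together with their derived series. By Lemma~\ref{lem:fold}, the class $[V_t]_L$ is thus determined by $t$, $Y_t$ and the orbit $r_tG_L$. In particular, it is determined by $t$, $Y_t$, $r_s$ and $g_{s,t}$ modulo $G_L$.

\begin{lemma}\label{lem:sync}
For each $\epsilon>0$ there are $K\ge1$ and $\delta\in(0,1)$ with the following property. Let $1\le L\le\infty$ and $t\ge s+K$. Suppose we know $Y_{s+1},\dots,Y_{s+K}$ and $Y_t$, and an estimate of $g_{s,t}$ modulo $G_L$ that is correct with probability at least $1-\delta$. Then $X_{t+1}$ can be predicted with expected loss at most $H_L+\epsilon/2$, using probabilities bounded below in terms of $\epsilon$ and $|A|$.
\end{lemma}

\begin{proof}
First suppose the product is known exactly. For $r\in F_o$, compute the class $[V_t]_L$ that would result from $r_s=r$. Let $p_r$ be the conditional law of $X_{t+1}$ given that class and $Y_t$. If the conditioning event has probability zero, take $p_r$ uniform. Put $\tilde p_r=(1-\eta)p_r+\eta/|A|$.

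The loss of $\tilde p_r$ lies in $[0,\log(|A|/\eta)]$, and it is a function of $r$ and $(Y_i)_{i>s}$. For $r=r_s$, its expectation is at most $H_L-\log(1-\eta)$.

Now draw $r$ from the conditional law of $r_s$ given $Y_{s+1},\dots,Y_{s+K}$, using fresh randomness. The total variation distance between the laws of $(r,(Y_i)_{i>s})$ and $(r_s,(Y_i)_{i>s})$ is
\[
\kappa_K=\tfrac12\,\E\sum_{r'\in F_o}\big|\Prob(r_s=r'\mid Y_{s+1},\dots,Y_{s+K})-\Prob(r_s=r'\mid (Y_i)_{i>s})\big| .
\]
It tends to zero by martingale convergence. It does not depend on $s$, by stationarity: given $Y_{s+1}$, the variable $r_s$ is a relabelling of $[V_s]_\infty$.

Predict with the average of $\tilde p_r$ over this draw. By convexity, averaging does not increase the expected loss. Allowing for an incorrect product, the loss is at most
\[
H_L-\log(1-\eta)+(\kappa_K+\delta)\log(|A|/\eta).
\]
Choose $\eta$ first, and then $K$ and $\delta$.
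\end{proof}

For $s\ge W$, the first layer can store $Y_{s+1},\dots,Y_{s+K}$ in $K|A|^{W+1}$ binary coordinates. It remains to track $g_{s,t}$.

\subsection{Fixed Depth}

Take $s=W$ and $P=G/G^{(L)}$, with derived series $P=P_0\ge\dots\ge P_L=\{1\}$. Write $g_t$ and $z_t$ for the images in $P$ of $g_{s,t}$ and $z_{t,Y_t}$. We construct the layers so that the first $\ell$ of them determine $g_t$ modulo $P_\ell$.

Suppose this holds for $\ell-1$. Let $\theta(g)$ be a fixed representative of the coset $gP_{\ell-1}$, with $\theta(1)=1$. Then
\[
g_t\,\theta(g_t)^{-1}=\xi_{s+1}\cdots \xi_t,\qquad \xi_t=\theta(g_tz_t^{-1})\,z_t\,\theta(g_t)^{-1}\in P_{\ell-1}.
\]
The element $\xi_t$ is a function of $t$, $Y_t$ and the lower layers. Let layer $\ell$ count how often $\xi_t$ falls in each coset of $P_\ell$. Since $P_{\ell-1}/P_\ell$ is abelian, these counts determine $g_t\theta(g_t)^{-1}$ modulo $P_\ell$. Hence the first $\ell$ layers determine $g_t$ modulo $P_\ell$.

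Trivial quotients need no counters. So there are at most $|G|$ counters in total, each bounded by $n$. Predict uniformly for $t<W+K$, and by Lemma~\ref{lem:sync} afterwards. The loss is at most $H_L+\epsilon/2+(W+K)\log|A|/n$. Lemma~\ref{lem:realize} now gives (b). \qed

\subsection{Growing Depth}

\begin{lemma}[Tracking arbitrary permutations]\label{lem:track}
Let $\gamma=q/(q+1)$, and let $M_1,\dots,M_T$ be $q\times q$ permutation matrices with any joint distribution. There is a stack of $L$ layers of $q$ integer coordinates, updated at time $t$ by a shear depending only on $M_t$, with the following properties.
\begin{enumerate}
\item With probability at least $1-7qT\gamma^{L/2}$, a fixed decoder recovers $M_t\cdots M_1$ from the state at every $t\le T$.
\item The initial state is zero, and each increment has absolute value $e^{O(L)}$, with a constant depending only on $q$.
\end{enumerate}
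\end{lemma}

\begin{proof}
All norms are Frobenius norms. For $\tau\in(t-1,t]$, let $\Lambda^0(\tau)$ be a fixed Hermitian matrix with $e^{i\Lambda^0(\tau)}=M_t$ and eigenvalues in $(-\pi,\pi]$. The solution of $\dot U^0=i\Lambda^0U^0$ with $U^0(0)=I$ satisfies $U^0(t)=M_t\cdots M_1$.

\emph{Construction.} Choose $L$ independent Haar-random orthonormal bases of $\mathbb C^q$. Let $\mathfrak t_\ell$ be the space of Hermitian matrices that are diagonal in the $\ell$-th basis, and let $\mathsf P_\ell$ be the orthogonal projection onto it. Put $N=\lceil\gamma^{-L/2}\rceil$. Given $\Lambda^{\ell-1}$, define $\Theta^\ell(\tau)\in\mathfrak t_\ell$ by
\[
\Theta^\ell(0)=0,\qquad \dot\Theta^\ell=\mathsf P_\ell\Lambda^{\ell-1}+\Delta^\ell_t\quad\text{on }(t-1,t].
\]
Here $\Delta^\ell_t\in\mathfrak t_\ell$ is constant on the interval. Its diagonal entries are chosen in $[0,1/N)$ so that those of $\Theta^\ell(t)-\Theta^\ell(t-1)$ are multiples of $1/N$. Put
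\[
U^\ell=e^{-i\Theta^\ell}U^{\ell-1},\qquad
\Lambda^\ell=e^{-i\Theta^\ell}\big(\Lambda^{\ell-1}-\dot\Theta^\ell\big)e^{i\Theta^\ell}.
\]
The matrices in $\mathfrak t_\ell$ commute, so differentiation gives $\dot U^\ell=i\Lambda^\ell U^\ell$.

The state of layer $\ell$ is the diagonal of $N\Theta^\ell(t)$ in the $\ell$-th basis. By induction on $\ell$, the restriction of $\Lambda^{\ell-1}$ to $(t-1,t]$ is determined by $M_t$ and $\Theta^1(t-1),\dots,\Theta^{\ell-1}(t-1)$. The same data determine the increment of layer $\ell$. So each update is a shear.

\emph{Contraction.} The matrix $\Lambda^{\ell-1}-\mathsf P_\ell\Lambda^{\ell-1}$ is orthogonal to $\Delta_t^\ell$. Hence
\begin{equation}\label{eq:contract}
\|\Lambda^\ell\|^2\le\|\Lambda^{\ell-1}\|^2-\|\mathsf P_\ell\Lambda^{\ell-1}\|^2+q/N^2 .
\end{equation}
For a fixed Hermitian $\Lambda$ and a uniform unit vector $u\in\mathbb C^q$,
\[
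\E\langle u,\Lambda u\rangle^2=\frac{\|\Lambda\|^2+(\operatorname{tr}\Lambda)^2}{q(q+1)} .
\]
So $\E\|\mathsf P_\ell\Lambda\|^2\ge\|\Lambda\|^2/(q+1)$. Since $\Lambda^{\ell-1}(\tau)$ is independent of the $\ell$-th basis, \eqref{eq:contract} gives
\[
\E\|\Lambda^\ell(\tau)\|^2\le\gamma\,\E\|\Lambda^{\ell-1}(\tau)\|^2+q/N^2 .
\]
Iterating from $\|\Lambda^0\|^2\le\pi^2q$, we get
\[
\E\|\Lambda^L(\tau)\|^2\le\pi^2q\gamma^L+q(q+1)/N^2\le12q^2\gamma^L .
\]
We can therefore fix the bases so that, with expectation over the inputs alone,
\[
\E\int_0^T\|\Lambda^L(\tau)\|\,d\tau\le\sqrt{12}\,qT\gamma^{L/2}.
\]

\emph{Decoding.} We have $U^0=e^{i\Theta^1}\cdots e^{i\Theta^L}U^L$. For $t\le T$, unitarity gives
\[
\big\|M_t\cdots M_1-e^{i\Theta^1(t)}\cdots e^{i\Theta^L(t)}\big\|=\|U^L(t)-I\|\le\int_0^T\|\Lambda^L(\tau)\|\,d\tau .
\]
If the integral is below $1/2$, rounding the entries of $e^{i\Theta^1(t)}\cdots e^{i\Theta^L(t)}$ recovers the product. Markov's inequality proves the first claim.

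Finally, \eqref{eq:contract} gives $\|\Lambda^\ell\|^2\le q(\pi^2+L)$ for all inputs. So each integer increment has absolute value at most $N\sqrt{q(\pi^2+L)}+1=e^{O(L)}$.
\end{proof}

To prove (c), take $K$ and $\delta$ from Lemma~\ref{lem:sync}, and put $T=\lfloor\delta\gamma^{-L/2}/(7q)\rfloor$. For large $L$ we have $T>K$. Divide the positions after $W$ into at most $1+n/T$ intervals $(s,s+T]$, truncating the last one.

Give each interval its own coordinates, whose increments vanish outside it. In them, store $Y_{s+1},\dots,Y_{s+K}$, and run Lemma~\ref{lem:track} on the matrices defined by $M_je_r=e_{r\cdot z_{s+j,Y_{s+j}}}$. This recovers $g_{s,t}$ with probability at least $1-\delta$. If the decoder returns a matrix outside $G$, replace it by the identity.

Predict uniformly at the first $W$ positions and at the first $K$ positions of each interval. Elsewhere, use Lemma~\ref{lem:sync} for $H_\infty$. Then
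\[
\loss\le H_\infty+\frac\epsilon2+\Big(\frac{W+K}n+\frac KT\Big)\log|A|,
\]
which is at most $H_\infty+\epsilon$ for large $n$ and $L$.

Each interval uses $Lq+K|A|^{W+1}$ coordinates, and the absolute increments of each sum to $e^{O(L)}$. Lemma~\ref{lem:realize} gives a Polymorpher with $O_\epsilon(L^2(1+n\gamma^{L/2}))$ bits. This is (c), with $c=\frac12\log(1/\gamma)$. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Write $Y_{>t}=(Y_s)_{s>t}$, and now put $\varepsilon_t=I(S_t;Y_t\mid Y_{>t})$. Given $Y_{>i}$, all the states $S_i,\dots,S_n$ determine one another. So the chain rule gives, for $j\le t\le n$,
\begin{equation}\label{eq:chain}
\sum_{i=1}^n\varepsilon_i=I(S_n;Y_1,\dots,Y_n\mid Y_{>n})\le B,\qquad
I(S_t;Y_{t-j+1},\dots,Y_t\mid Y_{>t})=\sum_{i=t-j+1}^t\varepsilon_i .
\end{equation}

For an integrable function $f$ of the two-sided text, let $f_t$ be $f$ evaluated on the text shifted by $t$. Along the given sequence of networks, define
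\[
\mathcal N(f)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\big|\E[f_t\mid S_t]\big| .
\]
This is a seminorm, and $\mathcal N(f)\le\E|f|$. Let $\mathsf P$ and $\mathsf F$ be the conditional expectations given $(X_s)_{s\le0}$ and $Y_{>0}$, respectively.

The state $S_t$ is a function of $S_0$ and the tokens up to time $t$. Hence $\mathcal N(f-\mathsf Pf)=0$.

Next, let $f$ be a bounded function of $Y_{>-j}$. Pinsker's inequality and~\eqref{eq:chain} give, for $t\ge j$,
\[
\E\big|\E[f_t-(\mathsf Ff)_t\mid S_t]\big|
\le\E\big|\E[f_t\mid S_t,Y_{>t}]-\E[f_t\mid Y_{>t}]\big|
\le\|f\|_\infty\Big(2\sum_{i=t-j+1}^t\varepsilon_i\Big)^{1/2}.
\]
The average over $t$ is at most $\|f\|_\infty(\sqrt{2jB/n}+2j/n)$, which tends to zero. Such functions are dense in $L^1$, so $\mathcal N(f-\mathsf Ff)=0$ for all integrable $f$.

It follows that $\mathcal N(f-(\mathsf P\mathsf F)^if)=0$ for every $i$. Von Neumann's theorem~\cite{vn} states that the powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. Here that intersection is $L^2(\mathcal C)$. Thus
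\begin{equation}\label{eq:common}
\mathcal N\big(f-\E[f\mid\mathcal C]\big)=0\qquad\text{for all }f\in L^2 .
\end{equation}

Let $\nu$ be the conditional law of $(Y_0,X_1)$ given $\mathcal C$, and let $\nu_t$ be its shift. Apply~\eqref{eq:common} to the indicators of the finitely many values of $(Y_0,X_1)$. The conditional law of $(Y_t,X_{t+1})$ given $S_t$ then differs from $\E[\nu_t\mid S_t]$ by $o(1)$ in total variation, in expectation and on average over $t$.

Let $\Phi$ send a joint law of $(Y_0,X_1)$ to its conditional entropy $H(X_1\mid Y_0)$. This function is concave and uniformly continuous on the simplex. Therefore
\[
\loss\ge\frac1n\sum_{t=1}^nH(X_{t+1}\mid Y_t,S_t)
=\frac1n\sum_{t=1}^n\E\,\Phi\big(\E[\nu_t\mid S_t]\big)+o(1)
\ge\E\,\Phi(\nu)+o(1).
\]
Since $\E\,\Phi(\nu)=H(X_1\mid Y_0,\mathcal C)$, the theorem follows. \qed

\end{document}
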